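# A SQUARE ROOT TURNPIKE THEOREM FOR ALMOST EVERY VARIATIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_0^T f(t,x(t),x'(t))dt$ as $T\to\infty$. The state lies in a closed convex set $K\subset R^n$ with more than one point, and $f$ belongs to Zaslavski's class of coercive nonautonomous integrands which are convex in the velocity. For $K=R^n$ it is known that a Baire generic integrand has overtaking optimal solutions and that its good functions are mutually asymptotic. We replace "generic" by "almost every", in the sense of prevalence under the addition of bounded uniformly continuous potentials $h(t,x)$. Neither of the two properties is prevalent. The property that any two good functions are more than any fixed distance apart for only $O(\phi(T))$ time in $[0,T]$ is prevalent if and only if $\phi(T)/\sqrt T\to\infty$. When $K=R^n$, almost every integrand has a weakly optimal solution from every initial point.

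## Introduction

An infinite horizon variational problem usually has infinite total cost, so trajectories are compared through differences of their costs. Let $K\subset R^n$ be closed and convex, and call an absolutely continuous function with values in $K$ a *path*. For two paths on $[0,\infty)$ put

$$d(T,x,y)=\int_0^T[f(t,x(t),x'(t))-f(t,y(t),y'(t))]dt .$$

Following Gale [5] and Leizarowitz [9], a path $x$ is *$(f)$-good* if $\sup_T d(T,x,y)<\infty$ for every path $y$. It is *$(f)$-overtaking optimal* if $\limsup_{T\to\infty}d(T,x,y)\le0$ whenever $y(0)=x(0)$. It is *$(f)$-weakly optimal* if the same holds with $\liminf$.

Zaslavski [15] considered a space $\mathfrak M$ of integrands with no convexity in $x$ and no recurrence in $t$. He proved that every $f\in\mathfrak M$ has good functions and that they are bounded. For $K=R^n$ and $f$ in a residual subset of $\mathfrak M$ he obtained much more (see [14] and [16, Chapter 2]). Overtaking optimal solutions exist, and the *asymptotic turnpike property* holds: $|x(t)-y(t)|\to0$ for any two good functions.

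Residual sets can be small in measure. We therefore ask: **for how long can two good functions of almost every integrand stay apart?** We understand "almost every" as prevalence (Christensen [4], Hunt, Sauer and Yorke [6]) under the addition of bounded uniformly continuous potentials. For a generic integrand the time spent more than a fixed distance apart is finite. We show that the prevalent bounds for this time on $[0,T]$ are exactly those which grow faster than $\sqrt T$. We also show that the integrands without any overtaking optimal solution contain a translate of every compact set of potentials.

Several earlier results are close to ours. Morris [11] proved prevalent uniqueness of maximizing measures for a compact dynamical system. For certain countable Markov shifts, [17] shows that a nowhere dense exceptional set contains a translate of every compact set. Both works concern invariant measures, which are not available here. Bounds on the time spent away from a turnpike under a dissipativity assumption are given by Trélat and Zhang [13]. Hyperbolicity and exponential convergence are known for mechanical Lagrangians on tori with smooth stationary random potentials [3, 7, 8]. In our setting a single random potential has to serve all $f\in\mathfrak M$, including those rougher than the potential itself.

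The exponent $1/2$ corresponds to the quadratic relation between the cost of a near-optimal solution and its distance from the optimum. Aldous, Bordenave and Lelarge [1] proved this relation for one discrete model with independent data and conjectured that it holds widely.

Our proofs adapt three known ideas: isolation of minimizers by random weights [12], the local modification argument of first-passage percolation [2], and loss of memory in random max-plus products [10]. The main step applies the modification argument to a minimizing *pair* of paths which are not allowed to meet.

Section 1 contains the statements and Section 2 the deterministic tools. Random potentials are constructed in Section 3, and the theorems are proved in Section 4.

## 1. Statements of main results

Assume that $K$ has at least two points. Fix an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. Let $\mathfrak M$ consist of the continuous functions $f:[0,\infty)\times K\times R^n\to R^1$ with the following properties.

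(Ai) $f(t,x,\cdot)$ is convex.

(Aii) $f$ is bounded when $(x,u)$ ranges over a bounded set and $t$ over $[0,\infty)$.

(Aiii) $f(t,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$ for some constant $a$.

(Aiv) Given $M,\epsilon>0$, there are $\Gamma,\delta>0$ such that $|f(t,x_1,u_1)-f(t,x_2,u_2)|\le\epsilon\max_i f(t,x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge\Gamma$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

(Av) The functions $f(t,\cdot,\cdot)$, $t\ge0$, are uniformly equicontinuous on bounded sets.

We assume that $\mathfrak M\neq\emptyset$. In [15] the number $a$ is fixed. Letting it vary only adds constants to the integrands, which affects none of the notions considered here.

Let $\mathfrak B$ be the Banach space of bounded uniformly continuous functions $h(t,x)$ on $[0,\infty)\times K$, with the supremum norm. Let $\mathfrak B_0$ be the subspace of functions which tend to zero as $t+|x|\to\infty$. Then $\mathfrak M+\mathfrak B=\mathfrak M$.

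A *probe* is a Borel probability measure on a compact subset of $\mathfrak B$. A set $\mathcal F\subset\mathfrak M$ is *prevalent* if there is a probe $\mu$ such that, for every $f\in\mathfrak M$, we have $f+h\in\mathcal F$ for $\mu$-almost every $h$.

For $J=[T_1,T_2]$, a path $x$ on $J$ and $p,q\in K$ set

$$I^f(J,x)=\int_Jf(t,x(t),x'(t))dt,\qquad U^f(J,p,q)=\inf\{I^f(J,y):y(T_1)=p,\ y(T_2)=q\},$$

$$e^f(J,x)=I^f(J,x)-U^f(J,x(T_1),x(T_2)).$$

We call $e^f$ the *excess*. A path with zero excess is a *minimizer*. The time which two paths spend apart is

$$D_\delta(T,x,y)=\operatorname{mes}\{t\in[0,T]:|x(t)-y(t)|>\delta\}.$$

**Theorem 1.1.** *Let $\phi:[0,\infty)\to(0,\infty)$. Let $\mathcal F_\phi$ be the set of $f\in\mathfrak M$ such that $D_\delta(T,x,y)=O(\phi(T))$ as $T\to\infty$ for all $\delta>0$ and all $(f)$-good functions $x,y$. Then $\mathcal F_\phi$ is prevalent if and only if $\phi(T)/\sqrt T\to\infty$.*

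Both implications follow from stronger statements.

**Theorem 1.2.** *Let $\phi(T)/\sqrt T\to\infty$. There is a probe $\mu$ concentrated on $\mathfrak B_0$ such that, for every $f\in\mathfrak M$ and $\mu$-almost every $h$, the integrand $g=f+h$ has the following property. For all $M,\delta>0$ there is $T_0$ such that*

$$D_\delta(T,x,y)\le\phi(T)\big(1+e^g([0,T],x)+e^g([0,T],y)\big)^{1/2}\tag{1.1}$$

*for all $T\ge T_0$ and all paths $x,y$ on $[0,T]$ with $\max|x|,\max|y|\le M$.*

**Theorem 1.3.** *Let $\mathcal H\subset\mathfrak B$ be compact, let $\mu$ be a Borel probability measure on $\mathcal H$, and let $T_k\to\infty$. There exist $f\in\mathfrak M$ and $\delta>0$ such that:*

*1. For every $h\in\mathcal H$ there is no $(f+h)$-overtaking optimal path, and there are $(f+h)$-good functions $x,y$ with $\limsup_{t\to\infty}|x(t)-y(t)|>\delta$.*

*2. For $\mu$-almost every $h$ there are $(f+h)$-good functions $x,y$ with*
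$$\limsup_{k\to\infty}D_\delta(T_k,x,y)/\sqrt{T_k}=\infty .$$

Thus neither the asymptotic turnpike property nor the existence of overtaking optimal solutions is prevalent. The following weaker properties are.

**Corollary 1.1.** *Let $\phi(T)/\sqrt T\to\infty$. The integrands $g$ with the following properties form a prevalent set.*

*1. For each $(g)$-good function $Z$ and all $M,\delta>0$ there are $C,T_0$ such that $D_\delta(T,x,Z)\le C\phi(T)$ whenever $T\ge T_0$ and $x$ is a path on $[0,T]$ with $|x(0)|,\ |x(T)|,\ e^g([0,T],x)\le M$.*

*2. If $K=R^n$, a $(g)$-weakly optimal path starts at every point.*

## 2. Preliminary results

Replacing pieces of a path by cheaper ones shows that

$$\sum_ie^f(J_i,x)\le e^f(J,x)\quad\text{for nonoverlapping intervals }J_i\subset J.\tag{2.1}$$

We use the following results of [15]. Assertion (a) is contained in Theorem 1.1 and Corollary 1.1 there, (b) in Theorem 1.3, (c) in Propositions 2.4 and 2.5, and (d) in Proposition 2.7.

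**Proposition 2.1.** *Let $f\in\mathfrak M$.*

*(a) Every good function $x$ is bounded and has $\sup_Te^f([0,T],x)<\infty$. From each point of $K$ there starts a good function $Z$ such that $d(T,y,Z)\to\infty$ for every path $y$ which is not good. If $K=R^n$, this $Z$ is a minimizer on every compact interval.*

*(b) For each $M$, the paths on intervals $[0,T]$, $T\ge1$, with $|x(0)|,|x(T)|,e^f([0,T],x)\le M$ are uniformly bounded.*

*(c) The set of paths with $I^f(J,x)\le M$ is compact in the uniform norm. It has a modulus of continuity which depends only on $\psi,a,M$ and the length $|J|$. In particular, minimizers with given endpoints exist.*

*(d) If $K=R^n$, the functions $U^f([t,t+1],\cdot,\cdot)$, $t\ge0$, are uniformly equicontinuous on bounded sets.*

The next statement is a form of the isolation lemma.

**Proposition 2.2.** *Let $X$ be a set, let $F:X\to(-\infty,\infty]$ have a finite infimum, and let $\xi:X\to[-L,L]$ and $d,\epsilon>0$. Put $F_\theta=F+\theta\xi$ and define the gap*

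$$G(\theta)=\inf\{F_\theta(x)+F_\theta(y):|\xi(x)-\xi(y)|\ge d\}-2\inf F_\theta .$$

*Then $\operatorname{mes}\{\theta\in R^1:G(\theta)\le\epsilon\}\le48L\epsilon d^{-2}$.*

*Proof.* It suffices to treat the set $E=\{G<\epsilon\}$, and we may assume that $d\le2L$. Let $\xi^+(\theta)$ and $\xi^-(\theta)$ be the supremum and infimum of $\xi$ on $X_\theta=\{F_\theta\le\inf F_\theta+\epsilon\}$. On $E$ we have $\xi^+-\xi^-\ge d$.

For $x\in X_\theta$ and $y\in X_{\theta'}$ we have $(\theta'-\theta)(\xi(y)-\xi(x))\le2\epsilon$. Hence, if $\theta\in E$ and $\theta'\ge\theta+4\epsilon/d$, then

$$\xi^+(\theta')\le\xi^-(\theta)+d/2\le\xi^+(\theta)-d/2 .$$

A $4\epsilon/d$-separated subset of $E$ therefore has at most $1+4L/d\le6L/d$ points. So $E$ is covered by at most $6L/d$ intervals of length $8\epsilon/d$. ∎

**From here to the end of Section 3, $K$ is compact.**

Let $A,S$ be positive integers and put $\Lambda=3000nA$. Two paths $x,y$ on $J$ are *$\tau$-linked* if there are $t,t'$ such that $s=|t-t'|\in(0,\tau]$, $[t-s,t+s]\subset J$, and

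$$|x(t)-y(t)|\le\Lambda s,\qquad\min\{|x(t')-x(t)|,|y(t')-y(t)|\}\le\Lambda s .$$

We say that $f\in\mathfrak M$ is of *type $(A,S)$* if $K\subset\{|x|\le A\}$ and every $g=f+h$ with $h\in\mathfrak B$, $\|h\|\le1$, satisfies the following conditions.

(T1) If $|J|=1$, then $|U^g(J,\cdot,\cdot)|\le A$, and $e^g(J,x)\le1$ implies $\int_J|x'|\le A$.

(T2) $g\ge-S$ everywhere, and $g\le S$ when $|u|\le\Lambda$.

(T3) If minimizers $x,y$ on $J=[T_1,T_2]$ are $\tau$-linked, then

$$U^g(J,x(T_1),y(T_2))+U^g(J,y(T_1),x(T_2))\le I^g(J,x)+I^g(J,y)+S\tau .$$

There are only countably many types, and a type involves no modulus of continuity of $f$. This will allow one probe to serve all integrands.

**Proposition 2.3.** *Every $f\in\mathfrak M$ has a type.*

*Proof.* By (Aii), (Aiii) and comparison with affine paths, (T1) holds for some $A$. Fix such an $A$ with $K\subset\{|x|\le A\}$. Then (T2) holds for large $S$.

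Condition (T3) is unaffected by adding a constant to $g$. We may thus assume that $\psi(|u|)|u|\le g\le\Phi(|u|)$, where $\Phi$ is positive, increasing and independent of $h$. By symmetry we may also assume that $t'=t-s$ and $|x(t')-x(t)|\le\Lambda s$.

Let $t''$ be the first time in $(t,t+s]$ with $|x(t'')-x(t)|=s$, or $t''=t+s$ if there is none. Since $x$ is a minimizer, $I^g([t',t''],x)\le2s\Phi(\Lambda+1)$. Choose $V\ge1$ with $\psi(V)\ge4\Phi(\Lambda+1)$. Then

$$|x(t'')-x(t)|\le V(t''-t)+s/2,$$

so in either case $t''-t\ge s/(2V)$.

Form two new paths. The first follows $x$ until $t'$, moves affinely to $y(t)$ during $[t',t]$, and then follows $y$. The second follows $y$ until $t$, moves affinely to $x(t'')$ during $[t,t'']$, and then follows $x$. Both affine pieces have speed at most $2V(\Lambda+1)$. The total cost is at most $I^g(J,x)+I^g(J,y)+2s\Phi(2V(\Lambda+1))$, which gives (T3) for large $S$. ∎

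The interaction between the two ends of an interval is measured by

$$\kappa^g(J)=\sup_{p,q,p',q'\in K}\big[U^g(J,p,q')+U^g(J,p',q)-U^g(J,p,q)-U^g(J,p',q')\big].$$

**Proposition 2.4.** *Let $g\in\mathfrak M$. If $J\subset J'$, then $\kappa^g(J')\le\kappa^g(J)$. Suppose that $J$ is the union of consecutive intervals $J_1$, $J_0=[s,s']$, $J_2$. Fix $z\in K$, and for paths $y$ on $J_0$ put*

$$F(y)=U^g(J_1,z,y(s))+I^g(J_0,y)+U^g(J_2,y(s'),z).\tag{2.2}$$

*Then every path $x$ on $J$ satisfies*

$$F(x|_{J_0})\le\inf F+e^g(J,x)+\kappa^g(J_1)+\kappa^g(J_2).\tag{2.3}$$

*Proof.* For the first assertion, take two minimizers on $J'$ and replace their restrictions to $J$ by minimizers with the right endpoints exchanged. The total cost grows by at most $\kappa^g(J)$.

For the second, define $\tilde F$ by (2.2) with the two occurrences of $z$ replaced by the endpoints of $x$. Then $\tilde F(x|_{J_0})-\tilde F(y)\le e^g(J,x)$ for every $y$ of finite cost. Passing from $\tilde F$ to $F$ increases this difference by at most $\kappa^g(J_1)+\kappa^g(J_2)$. ∎

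## 3. Random potentials

Fix a type $(A,S)$ and $b\in(0,1/2]$. A *random potential on $J$* is a linear combination, with bounded random coefficients, of finitely many continuous functions on $R^1\times\{|x|\le A\}$ which vanish for $t\notin J$. We extend such a function $w$ to $|x|>A$ as $w(t,Ax/|x|)(A+1-|x|)_+$, which preserves its norm.

The potentials and the constants $C$ in this section do not depend on $K$ or $f$. All infima below are Lipschitz functions of the potential or are identically infinite, so the events considered are measurable.

For an interval $Q$, let $\chi_Q$ be the tent function of height $1$ supported on $Q$. Thus $\int\chi_Q=|Q|/2$. A *power of two* is a number $2^k$ with $k$ an integer.

**Proposition 3.1.** *Let $R\ge1$ and $\epsilon_0$ be powers of two. There is a power of two $\ell\ge1$ such that for each power of two $\epsilon\le\epsilon_0$ there is a random potential $H$ on $[0,\ell]$, $\|H\|\le b$, with the following property. Let $f$ be of type $(A,S)$, let $v\in\mathfrak B$, $\|v\|\le1-b$, let $\alpha_1,\alpha_2$ be bounded functions on $K$, and put*

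$$F(x)=\alpha_1(x(0))+I^{f+v+H}([0,\ell],x)+\alpha_2(x(\ell)).$$

*Then, with probability at least $7/8$, any two paths satisfying*

$$\int_0^\ell|x'|\le A\ell,\qquad\int_0^\ell|y'|\le A\ell,\qquad F(x)+F(y)<2\inf F+\epsilon\tag{3.1}$$

*are $\epsilon/R$-linked.*

*Proof.* We use powers of two $\tau=\epsilon/R\le\epsilon\le\rho<\sigma<\ell$ and put $m=\ell/\sigma$. The ratios $\rho/\epsilon$ and $\sigma/\rho$ will be fixed independently of $\epsilon$ and $\ell$, and so will all constants. Taking $\ell$ large then makes $m$ large for all $\epsilon\le\epsilon_0$ at once. Dyadic intervals are understood to lie in $[0,\ell]$.

We take $H=H'+H''$, where the terms are independent and have norm at most $b/2$.

*Step 1. The potential $H'$ makes the paths close at most times.* To each dyadic interval $Q$ of length $2^j\rho$, $j\ge0$, assign the $2n$ functions

$$\chi_Q(t)\cos\frac{x_\nu}{128A|Q|},\qquad\chi_Q(t)\sin\frac{x_\nu}{128A|Q|},\qquad\nu=1,\dots,n.$$

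Give them independent coefficients, uniform on $[0,2^{-j/2}b/(16n)]$, and let $H'$ be the sum over all $Q$. Then $\|H'\|\le b/2$.

Each of these functions $w$ defines a functional $\xi(x)=\int w(t,x(t))dt$ with $|\xi|\le|Q|/2$. Call $Q$ *soft* if, for one of its $2n$ functionals, the gap of $F$ with $d=|Q|/16$ is at most $\epsilon$. Apply Proposition 2.2 to the corresponding coefficient, with all other variables fixed. It shows that $Q$ is soft with probability at most $C_n2^{-j/2}\epsilon/(b\rho)$, where $C_n$ depends only on $n$.

Fix $\rho/\epsilon$ so large that the union of the soft intervals has expected measure at most $\ell/256$. With probability at least $15/16$ this measure is at most $\ell/16$.

Call a point $t$ which is not a dyadic rational *regular* for $(x,y)$ if

$$\int_Q(|x'|+|y'|)\le32A|Q|\quad\text{for all dyadic }Q\ni t\text{ with }|Q|\ge\rho,\tag{3.2}$$

$$|x(t)-y(t)|\le128nA\rho.\tag{3.3}$$

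Let $(x,y)$ satisfy (3.1). Summing over the maximal intervals which violate (3.2), we see that (3.2) fails on a set of measure at most $\ell/16$.

Suppose that $t$ satisfies (3.2) and lies in no soft interval. Let $Q\ni t$ be dyadic with $|Q|\ge\rho$, and put $\lambda=128A|Q|$. The $\chi_Q$-weighted means of $e^{ix_\nu/\lambda}$ and $e^{iy_\nu/\lambda}$ differ by at most $1/4$. By (3.2) their values at $t$ differ by at most $1/2$. Consequently

$$|x_\nu(t)-y_\nu(t)|\le2\lambda\quad\text{implies}\quad|x_\nu(t)-y_\nu(t)|\le\lambda .$$

The first inequality holds for $Q=[0,\ell]$. Halving $Q$ repeatedly gives (3.3).

Thus, with probability at least $15/16$, every pair satisfying (3.1) has a set of regular points of measure at least $7\ell/8$. Let $\mathcal P$ be the set of all pairs of paths which have such a set of regular points and are *not* $\tau$-linked. This set is not random. It remains to construct $H''$ so that, for every fixed $H'$,

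$$\mathbf P\Big(\inf_{(x,y)\in\mathcal P}[F(x)+F(y)]<2\inf F+\epsilon\Big)\le1/16.\tag{3.4}$$

*Step 2. Construction of $H''$.* Put $\beta=b/(4n+4)$ and fix $\sigma/\rho\ge4$ so that

$$\beta\sigma/8>10S\rho.\tag{3.5}$$

Call the dyadic intervals of length $\sigma$ *stretches* and those of length $\tau$ *cells*. There are $m$ stretches. Let $\zeta:R^n\to[0,1]$ be continuous, equal to $1$ for $|x|\le129A$ and to $0$ for $|x|\ge130A$. A *tube* is a function

$$w(t,x)=\sum_Q\chi_Q(t)\,\zeta((x-z_Q)/\tau),$$

where $Q$ runs over $\sigma/(4\tau)$ distinct cells in the middle half of one stretch, and

$$z_Q\in n^{-1}\tau\mathbb Z^n,\qquad|z_Q|\le A+\tau,\qquad|z_Q-z_{Q'}|\le34A\sigma .$$

The ratio $\sigma/\tau$ is fixed and $1/\tau\le Cm$. Hence there are at most $Cm^{n+1}$ tubes, and the support of each meets the supports of at most $C$ others.

Put $p=m^{-1/2}$ and take independent variables $\omega_w$ with $\mathbf P(\omega_w=k)=(1-p)p^k$, $k\ge0$. Let $\Omega_0$ be the finite set of configurations $\omega$ for which $\sum_w\omega_ww\le2n+2$ everywhere. Define $H''=-\beta\sum_w\omega_ww$ on $\Omega_0$ and $H''=0$ otherwise.

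If $\omega\notin\Omega_0$, the tubes meeting some one tube have total multiplicity at least $2n+3$. Therefore

$$\mathbf P(\omega\notin\Omega_0)\le Cm^{n+1}p^{2n+3}=Cm^{-1/2}.\tag{3.6}$$

Write $w[x]=\int w(t,x(t))dt$. We claim that

$$w[x]+w[y]\le\sigma/8\quad\text{for every tube }w\text{ and every }(x,y)\in\mathcal P.\tag{3.7}$$

Otherwise some cell $Q$ contributes more than $\tau/2$ to the sum. Then at some $t\in Q$ both paths lie in the ball of radius $130A\tau$ about $z_Q$. Moreover, one of them spends time greater than $\tau/4$ in this ball during $Q$. It is therefore in the ball at some $t'\in Q$ with $s=|t-t'|\ge\tau/8$. Since $260A\tau\le\Lambda s$, the paths are $\tau$-linked, a contradiction.

*Step 3. Data attached to a pair.* Let $(x,y)\in\mathcal P$. Call a stretch $\Sigma$ *usable* if its first and last quarters both contain regular points. At least $m/2$ stretches are usable. For each usable $\Sigma$ we make two choices which depend only on $(x,y)$ and $\Sigma$.

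First, choose dyadic intervals $Q_1,Q_2$ of length $\rho$ in the first and last quarters, each containing a regular point. Let $W_\Sigma$ be the interval between them.

Second, choose a tube $w_\Sigma$ in $\Sigma$ with

$$w_\Sigma[x]=\sigma/8,\qquad w_\Sigma[y]=0.\tag{3.8}$$

To see that one exists, note that $\int_\Sigma|x'|\le32A\sigma$ by (3.2). So at least $\sigma/(4\tau)$ cells in the middle half satisfy $\int_Q|x'|\le128A\tau$. Take this many of them, and for each choose a lattice point $z_Q$ within $\tau$ of $x(\min Q)$. The resulting tube satisfies the first equality in (3.8), and the second follows from (3.7).

*Step 4. Counting.* Fix $H'$. For every configuration $\omega$, put $g_\omega=f+v+H'-\beta\sum_w\omega_ww$, and let $F_\omega$ be the functional $F$ with integrand $g_\omega$. Let $\mathcal E$ be the set of $\omega\in\Omega_0$ for which the event in (3.4) occurs. We may assume that $\mathcal E\ne\emptyset$.

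Choose one witnessing pair for each $\omega\in\mathcal E$, and order the resulting finite set $\mathcal P_0\subset\mathcal P$. For an arbitrary $\omega$, let $\pi(\omega)$ be the first pair which minimizes $F_\omega(x)+F_\omega(y)$ on $\mathcal P_0$. For $(x,y)=\pi(\omega)$ and each usable stretch of this pair, set

$$\Delta_\Sigma(\omega)=I^{g_\omega}(W_\Sigma,x)-I^{g_\omega}(W_\Sigma,y).$$

Let $\omega\in\mathcal E$. Then both $x$ and $y$ minimize $F_\omega$ to within $\epsilon$. Either path can be replaced by the other on $W_\Sigma$, with affine transitions on $Q_1$ and $Q_2$. By (3.2) and (3.3) the transitions have speed at most $\Lambda$. Hence (T2) gives

$$|\Delta_\Sigma(\omega)|\le4S\rho+\epsilon\le5S\rho\quad\text{for all usable }\Sigma.\tag{3.9}$$

Choose a usable $\Sigma$, and obtain $\omega'$ from $\omega$ by increasing the multiplicity of $w_\Sigma$ by one. By (3.8) the cost of $(x,y)$ falls by $\beta\sigma/8$. By (3.7) the cost of no pair in $\mathcal P_0$ falls by more. Thus $(x,y)$ still minimizes and no new minimizing pair appears, so $\pi(\omega')=\pi(\omega)$.

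By (3.5), (3.8) and (3.9), $\Sigma$ is the only usable stretch with $|\Delta_\Sigma(\omega')|>5S\rho$. So $\omega'$ determines in turn the pair $(x,y)$, the stretch $\Sigma$, the tube $w_\Sigma$ and the configuration $\omega$. The map $(\omega,\Sigma)\mapsto\omega'$ is therefore injective.

Since $\mathbf P(\omega')=p\,\mathbf P(\omega)$, we get $\frac m2\,p\,\mathbf P(\mathcal E)\le1$, that is, $\mathbf P(\mathcal E)\le2m^{-1/2}$. Together with (3.6) this proves (3.4) for large $m$. ∎

We now use Proposition 3.1 at all scales $\epsilon$, giving each scale its own time intervals.

**Proposition 3.2.** *There are an integer $\ell$, a constant $C$ and independent random potentials $H_i$ on $[(i-1)\ell,i\ell]$, $i\ge1$, with $\|H_i\|\le b$, such that the following holds. Let $f$ be of type $(A,S)$, let $v\in\mathfrak B$, $\|v\|\le1-b$, let $T\ge1$, and put $g=f+v+\sum_{i\ell\le T}H_i$. Then*

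$$\mathbf E\,\kappa^g(J)\le C|J|^{-6}\quad\text{for all }J\subset[0,T]\text{ with }|J|\ge1.$$

*Proof.* Let $\kappa_0\ge4A$ be a power of two and put $\kappa_k=4^{-12k}\kappa_0$. By (T1) and Proposition 2.4, $\kappa^g(J)\le\kappa_0$ whenever $|J|\ge1$. Take $\ell$ from Proposition 3.1 with $\epsilon_0=8\kappa_0$ and $R\ge2^{27}S$.

Define words in the letters $0,1,2,\dots$ by

$$W_0=0,\qquad W_k=W_{k-1}W_{k-1}\,k\,W_{k-1}W_{k-1}.$$

The word $W_k$ has fewer than $2\cdot4^k$ letters. These words are the initial segments of an infinite word. For each $k$, that word consists of copies of $W_k$ separated by at most one letter. If its $i$th letter is $k\ge1$, let $H_i$ be a translate in time of the potential of Proposition 3.1 with $\epsilon=8\kappa_{k-1}$. If the letter is $0$, put $H_i=0$.

We show by induction that

$$\mathbf P(\kappa^g(J)>\kappa_k)\le1/4\tag{3.10}$$

whenever $J\subset[0,T]$ is the time interval of a copy of $W_k$. This is clear for $k=0$. For $k\ge1$ write $J=J_1\cup J_0\cup J_2$, where $J_0$ corresponds to the central letter. By independence and monotonicity of $\kappa^g$, the inequalities $\kappa^g(J_1),\kappa^g(J_2)\le\kappa_{k-1}$ both hold with probability at least $1-2/16$.

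Fix potentials outside $J_0$ for which they hold. By (T1) and (2.3), the restrictions to $J_0$ of any two minimizers on $J$ satisfy (3.1) for the functional (2.2). With conditional probability at least $7/8$, all such pairs are $\epsilon/R$-linked. In that case (T3) gives $\kappa^g(J)\le S\epsilon/R\le\kappa_k$. This proves (3.10).

For a general $J$ choose $k$ with $4^k\le|J|^{1/2}<4^{k+1}$. Then $J$ contains at least $|J|^{1/2}/(2\ell)-2$ nonoverlapping copies of $W_k$. Hence

$$\mathbf E\,\kappa^g(J)\le\kappa_k+\kappa_04^{\,2-|J|^{1/2}/(2\ell)}\le C|J|^{-6}.\qquad∎$$

**Proposition 3.3.** *Let $\delta>0$. There is $C=C(n,A,S,b,\delta)$ such that for each integer $T\ge1$ there is a random potential $H$ on $[0,T]$, $\|H\|\le b$, with the following property. Let $f$ be of type $(A,S)$, let $v\in\mathfrak B$, $\|v\|\le1/2$, and put $g=f+v+H$. With probability at least $1-CT^{-3/8}$, for all $T'\le T$ and all paths $x,y$ on $[0,T']$,*

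$$\#\Big\{i\in\mathbb Z:[i,i+1]\subset[0,T'],\ \int_i^{i+1}|x-y|\ge\delta\Big\}\le C\sqrt{T(1+e)},\tag{3.11}$$

*where $e=e^g([0,T'],x)+e^g([0,T'],y)$.*

*Proof.* Fix an integer $N\ge4A/\delta$ and put $d=\delta/(4nN)$. Divide each $[i,i+1]\subset[0,T]$ into $N$ equal intervals $Q$. Give the functions $\chi_Q(t)x_\nu$ independent coefficients, uniform on $[0,b/(2nA)]$. Let $H$ be their sum plus an independent potential $\sum_{i\ell\le T}H_i$ from Proposition 3.2, applied with $b/2$. Conditioning on the uniform coefficients, we obtain

$$\mathbf E\,\kappa^g(J)\le C|J|^{-6}\qquad(J\subset[0,T],\ |J|\ge1).\tag{3.12}$$

By (2.1), at most $\min\{e,T\}\le\sqrt{Te}$ unit intervals carry an excess of $x$ or $y$ greater than $1$. On any other unit interval, $\int|x'-y'|\le2A$. If all $nN$ functionals $\int\chi_Qx_\nu\,dt$ of such an interval differ on $x$ and $y$ by less than $d$, then

$$\int_i^{i+1}|x-y|<2nNd+2A/N\le\delta .$$

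It therefore suffices to fix $\nu$ and the position of $Q$ within the unit interval. Denote the resulting functionals by $\xi_i$ and their coefficients by $\theta_i$. We must count the $i$ with $|\xi_i(x)-\xi_i(y)|\ge d$.

*Local gaps.* For an integer $s\ge0$ with $J=[i-s,i+1+s]\subset[0,T]$, put

$$G_i^s=\inf\{e^g(J,x)+e^g(J,y):|\xi_i(x)-\xi_i(y)|\ge d\}.$$

By (2.1), $G_i^s$ is nondecreasing in $s$. It depends only on the restriction of $H$ to $J$.

Let $s\ge1$, and put $\kappa=\kappa^g([i-s,i])+\kappa^g([i+1,i+1+s])$. Neither $\kappa$ nor the boundary terms of the functional (2.2) on $[i,i+1]$ depend on $\theta_i$. By (2.3), the gap of this functional is at most $G_i^s+2\kappa$. So Proposition 2.2 gives, for $\eta>0$,

$$\mathbf P(G_i^s\le\eta\mid\text{all variables except }\theta_i)\le C(\eta+\kappa).\tag{3.13}$$

By (3.12) it follows that $\mathbf P(G_i^s\le\eta)\le C(\eta+(s+1)^{-6})$. This is trivially true for $s=0$ as well.

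Now let $i\le j$ and $q=j-i+1\le r$, with $G_i^r$ and $G_j^r$ both defined. We claim that

$$\mathbf P(G_i^r\le\eta,\ G_j^r\le\eta)\le C(\eta^2+\eta q^{-6}+r^{-6}).\tag{3.14}$$

For $q=1$ this has just been shown. For $q\ge2$, the event $G_j^r\le\eta$ implies $G_j^{q-2}\le\eta$. The latter event does not involve $\theta_i$ and has probability at most $C(\eta+q^{-6})$. Multiply (3.13), with $s=r$, by its indicator, take expectations and use (3.12). This gives (3.14).

*Blocks.* Let $r$ be a power of two with $1\le r\le T^{1/8}$, and put $\lambda=r^{-4}$. Consider the blocks $B=\{kr,\dots,(k+1)r-1\}$ for which $B^*=[(k-1)r,(k+2)r]$ lies in $[0,T]$. Let $Y_B$ be the smaller of $r$ and

$$\sum_{i\le j\text{ in }B}(j-i+1)\,\mathbf 1\{G_i^r,G_j^r\le\lambda(j-i+1)\}.$$

For every $\eta\ge0$ we have

$$\#\{i\in B:G_i^r\le\eta\}\le\eta/\lambda+Y_B.\tag{3.15}$$

Indeed, suppose that the left side exceeds $\eta/\lambda$, and let $i,j$ be the first and last indices counted. Then $\eta<\lambda(j-i+1)$, so the left side is at most $j-i+1\le Y_B$.

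By (3.14),

$$\mathbf EY_B\le Cr\sum_{q=1}^rq(\lambda^2q^2+\lambda q^{-5}+r^{-6})\le Cr\lambda .$$

Thus $\mathbf E\sum_BY_B\le C\lambda T$. We have $Y_B\le r$, and $Y_B,Y_{B'}$ are independent when the indices $k$ of the two blocks differ by more than $\ell+3$. So the variance of $\sum_BY_B$ is at most $Cr\lambda T$. By Chebyshev's inequality, after enlarging $C$,

$$\sum_BY_B\le C\lambda T\tag{3.16}$$

outside an event of probability $Cr/(\lambda T)=Cr^5/T$. Summing over $r$, we see that (3.16) holds for all our values of $r$ with probability at least $1-CT^{-3/8}$.

Assume that it does, and let $x,y$ be paths on $[0,T']$. All but at most $3r$ of the relevant indices lie in blocks with $B^*\subset[0,T']$. If $i$ lies in such a block and $|\xi_i(x)-\xi_i(y)|\ge d$, then $G_i^r\le e^g(B^*,x)+e^g(B^*,y)$. By (2.1) the right sides add up, over the blocks, to at most $3e$. By (3.15) and (3.16), the number to be estimated is at most

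$$3r+3er^4+CTr^{-4}.$$

If $1+e\le T$, choose $r$ with $r\le(T/(1+e))^{1/8}<2r$ to obtain (3.11). If $1+e>T$, then (3.11) is trivial. ∎

## 4. Proof of Theorems 1.1–1.3

We return to a general closed convex set $K$.

**Construction of the probe.** Let $\phi(T)/\sqrt T\to\infty$, and put $\phi_k=\inf_{T\ge2^k}\phi(T)/\sqrt T$. This sequence increases to infinity. Enumerate as $(A_j,S_j,\delta_j)$, $j\ge1$, all triples for which $A$, $S$ and $1/\delta$ are positive integers. Write $C_j(b)$ for the corresponding constant in Proposition 3.3.

For each $j$ choose numbers $b_{jk}\in(0,2^{-j-1}]$, $k\ge0$, which tend to zero so slowly that

$$C_j(b_{jk})\le\min\{k,\phi_k^{1/2}\}\quad\text{for all large }k.\tag{4.1}$$

Let $H_{jk}$ be independent random potentials given by Proposition 3.3 for the $j$th triple, $b=b_{jk}$ and $T=2^k$, translated to $[2^k,2^{k+1}]$. Put $H=\sum_{j,k}H_{jk}$.

For fixed $j$ the terms live on nonoverlapping time intervals, range over bounded finite-dimensional sets, and have norms at most $b_{jk}\to0$. So $\sum_kH_{jk}$ ranges over a relatively compact subset of $\mathfrak B_0$, and its norm is at most $2^{-j-1}$. Hence $\|H\|\le1/2$, and the law $\mu$ of $H$ is a probe concentrated on $\mathfrak B_0$.

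*Proof of Theorem 1.2.* Fix $f\in\mathfrak M$. It suffices to consider countably many pairs $(M,\delta)$, so we fix one. Replacing $K$ by $K\cap\{|x|\le M\}$ can only decrease the excess of a path. We may therefore assume that $K$ is compact. By Proposition 2.3, $f$ then has a type $(A,S)$, and so do its forward translates in time.

By (T1) and Proposition 2.1(c), paths with excess at most $1$ on a unit interval have a common modulus of continuity, for all integrands $f+h$ with $\|h\|\le1$. Hence there is $\delta'>0$, with $1/\delta'$ an integer, such that for two such paths $\max|x-y|>\delta$ implies $\int|x-y|\ge\delta'$. Let $j$ be the index of $(A,S,\delta')$.

Apply Proposition 3.3 on $[2^k,2^{k+1}]$, conditionally on $v=H-H_{jk}$. By (4.1) the failure probabilities are summable in $k$. Almost surely, then, there is $k_0$ such that for all $k\ge k_0$ the estimate (3.11) holds on this interval with the constant $\phi_k^{1/2}$.

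Let $2^k\le T<2^{k+1}$ with $k\ge k_0$, and let $e$ be the sum of the excesses of $x$ and $y$ on $[0,T]$. Using (2.1) we obtain

$$D_\delta(T,x,y)\le2^{k_0}+1+\min\{e,T\}+\sum_{i=k_0}^k\sqrt{\phi_i2^i(1+e)}\le(2^{k_0}+2+4\phi_k^{1/2})\sqrt{T(1+e)}.$$

Since $\phi(T)\ge\phi_k\sqrt T$ and $\phi_k\to\infty$, this gives (1.1) for all large $T$. ∎

**Construction of the integrands for Theorem 1.3.** To simplify notation assume that $0\in K$; otherwise use any point of $K$ in place of $0$. Fix $z\in K\setminus\{0\}$ and put

$$\varrho=2|z|,\qquad L=2\varrho+4,\qquad J_i=[iL,(i+1)L],\qquad t_i=(i+\tfrac12)L\qquad(i\ge0).$$

Take $f_0\in\mathfrak M$ and put $f_1=(f_0-c)_+$, with $c$ so large that $f_1=0$ for $|x|\le\varrho$, $|u|\le2$. Then $f_1\in\mathfrak M$.

Since $\mathcal H$ is compact, there is a bounded, continuous, strictly increasing function $\gamma$ with $\gamma(0)=0$ and $|h(t,x)-h(t,0)|\le\gamma(|x|)$ for all $h\in\mathcal H$. For a bounded sequence $\theta_i\ge0$ define

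$$f^\theta=f_1+4\gamma(|x|)-\sum_i\theta_i\,(1-|t-t_i|)_+\,(|z|/2-|x-z|)_+ .$$

Then $f^\theta\in\mathfrak M$. The $i$th term of the sum is supported in the box $\Pi_i=\{|t-t_i|\le1,\ |x-z|\le|z|/2\}$.

Fix $h\in\mathcal H$. Subtracting a function of $t$ does not change differences of costs, so we work with $g=f^\theta+h-h(t,0)$. We have $g(t,0,0)=0$ and

$$g\ge f_1+3\gamma(|x|)\ \text{ outside the boxes},\qquad g\le5\gamma(|x|)\ \text{ if }|x|\le\varrho,\ |u|\le2.\tag{4.2}$$

Outside the boxes and for $|x|\ge|z|/4$, (4.2) and (Aiii) give $g\ge c'|u|$ for some $c'>0$. Hence there is $c_0>0$, independent of $\theta$ and $h$, such that

$$\begin{gathered}\text{a path from }0\text{ to a box, or from a box to }0,\text{ which meets}\\ \text{the boxes only at that endpoint, costs at least }c_0.\end{gathered}\tag{4.3}$$

**Lemma 4.1.** *Let $x$ be a path on $[s_1,s_2]$, where $s_2-s_1\ge2\varrho$ and $|x(s_1)|,|x(s_2)|\le\varrho$. Assume that its graph over $(s_1,s_2)$ misses the boxes. Then some path with the same endpoints vanishes on $[s_1+\varrho,s_2-\varrho]$ and costs no more than $x$. If $x$ is a minimizer, it vanishes on this interval itself.*

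*Proof.* Let $s$ be the last time in $[s_1,s_1+\varrho]$ with $|x(s)|\le s_1+\varrho-s$, and put $r=s_1+\varrho-s$. By (4.2), the cost of $x$ on $[s,s_1+\varrho]$ is at least $3\int_0^r\gamma$. Moving affinely from $x(s)$ to $0$ in time $r/2$ and then resting costs at most $\frac52\int_0^r\gamma$.

Make this replacement, make the symmetric one at the other end, and rest at $0$ in between. None of the three changes increases the cost. If $x$ has finite cost and does not vanish on $[s_1+\varrho,s_2-\varrho]$, at least one of them decreases it. ∎

A *loop* is a path on some $J_i$ which vanishes at both ends. A loop whose graph meets $\Pi_i$ is an *excursion*. Let $v_i=v_i(\theta_i,h)$ be the least cost of an excursion, which is attained by Proposition 2.1(c). Every nonzero loop which is not an excursion has positive cost. So an optimal loop is either zero or an optimal excursion, and it costs $u_i=\min\{0,v_i\}$.

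**Lemma 4.2.** *A concatenation $x$ of loops with $\sum_i(I^g(J_i,x)-u_i)<\infty$ is $(g)$-good. A $(g)$-overtaking optimal path is an optimal loop on $J_i$ for all large $i$.*

*Proof.* Given a path $y$, call a time $t$ *marked* if $|y(t)|\le\varrho$ and $|t-t_i|\le1$ for some $i$. The marked times form a closed set. They include all visits to the boxes and lie at distance greater than $\varrho$ from the points $iL$.

Let $y(0)=y(NL)=0$, and regard $0$ and $NL$ as marked too. Apply Lemma 4.1 to each gap between marked times which contains a point $iL$ with $0<i<N$. The result is a concatenation of loops, so

$$I^g([0,NL],y)\ge\sum_{i<N}u_i .$$

A good function $Z$ from Proposition 2.1(a) is bounded. It can thus be changed to vanish at $0$ and $NL$ at an extra cost bounded independently of $N$. It follows that $I^g([0,NL],x)-I^g([0,NL],Z)$ is bounded above. By Proposition 2.1(a), $x$ is good.

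Now let $y$ be overtaking optimal. It is a minimizer on every compact interval, and it is good by Proposition 2.1(a). If its marked times were bounded, (4.2) would give $I^g([0,T],y)\to\infty$. This is impossible, because the zero path costs nothing. So for large $i$ the point $iL$ lies between two marked times, and $y(iL)=0$ by Lemma 4.1. ∎

**Lemma 4.3.** *If $\liminf_{i\to\infty}|v_i|=0$, there is no $(g)$-overtaking optimal path.*

*Proof.* Suppose that $x$ is one. By Lemma 4.2 there is an infinite set $E$ of indices such that $\sum_{i\in E}|v_i|\le c_0/4$ and $x$ is an optimal loop on $J_i$ for each $i\in E$. Define $y$ by changing $x$ on these intervals: replace the zero loop by an optimal excursion, and an excursion by the zero loop. Then $y(0)=x(0)$, and the costs of $x$ and $y$ on any $[0,iL]$ differ by at most $c_0/4$.

Let $i\in E$. If $x$ makes the excursion, let $t$ be its first time in $\Pi_i$. By (4.3), $I^g([iL,t],x)\ge c_0$. If $y$ makes the excursion, let $t$ be its last time in $\Pi_i$. By (4.3), $I^g([iL,t],y)\le v_i-c_0\le-3c_0/4$. In both cases

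$$I^g([0,t],x)-I^g([0,t],y)\ge c_0/2 .$$

These times $t$ are unbounded, a contradiction. ∎

*Proof of Theorem 1.3.* We choose $\theta$ so that many of the numbers $v_i$ are small. The function $v_i(\cdot,h)$ is concave on $[0,\infty)$, being an infimum of affine functions. It satisfies

$$|v_i(s,h)-v_i(s',h')|\le2L(|s-s'|+\|h-h'\|).\tag{4.4}$$

By (4.3), $v_i(0,h)\ge2c_0$. An excursion of speed at most $1$ along the segment $[0,z]$, resting at $z$ on $[t_i-1,t_i+1]$, shows that $v_i(s,h)\le5L\gamma(\varrho)-s|z|/2$.

Hence $v_i(\cdot,h)$ has a unique zero $\theta_i^*(h)\in[c_0/L,\Theta]$, where $\Theta$ is independent of $i$ and $h$. By concavity, $|v_i(s,h)|\ge2c_0\Theta^{-1}|s-\theta_i^*(h)|$. With (4.4) this gives

$$|\theta_i^*(h)-\theta_i^*(h')|\le L'\|h-h'\|,\qquad L'=L\Theta/c_0 .$$

By listing finer and finer finite nets of $\mathcal H$, choose $h_j\in\mathcal H$ and $\epsilon_j\in(0,c_0/(2L)]$ with $\epsilon_j\to0$, such that every $h\in\mathcal H$ satisfies

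$$L'\|h-h_j\|\le\epsilon_j\tag{4.5}$$

for infinitely many $j$. Put $N_0=0$, and choose $k_1<k_2<\cdots$ so that $N_j=\lfloor T_{k_j}/L\rfloor$ satisfies $N_j\ge\max\{2N_{j-1},\epsilon_j^{-1/2}\}$. The indices $N_{j-1}\le i<N_j$ form *stage $j$*. Take the $\theta_i$ independent, with $\theta_i$ uniform on

$$[\theta_i^*(h_j)-2\epsilon_j,\ \theta_i^*(h_j)+2\epsilon_j]\subset[0,2\Theta]$$

for $i$ in stage $j$.

If (4.5) holds, then $|v_i|\le6L\epsilon_j$ throughout stage $j$. Therefore

$$\liminf_{i\to\infty}|v_i(\theta_i,h)|=0\quad\text{for every }h\in\mathcal H\text{ and every realization of }\theta.\tag{4.6}$$

Put

$$\eta_j=\epsilon_j^{3/4}N_j^{-1/2}\le\epsilon_j,\qquad n_j=\lfloor\epsilon_j^{-1/4}N_j^{1/2}/8\rfloor .$$

Under (4.5), the events $|\theta_i-\theta_i^*(h)|\le\eta_j$ in stage $j$ are independent, and each has probability $\eta_j/(2\epsilon_j)$. The expected number which occur is at least $2n_j$, and $n_j\to\infty$. So, with probability tending to one along these $j$,

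$$\text{stage }j\text{ contains }n_j\text{ indices with }|v_i|\le2L\eta_j.\tag{4.7}$$

For each $h$, then, (4.7) holds almost surely for infinitely many $j$. This is a Borel condition on $(\theta,h)$. By Fubini's theorem we can fix $\theta$ so that it holds for $\mu$-almost every $h$. Set $f=f^\theta$ and $\delta=|z|/4$.

Given a set $E$ of indices with $\sum_{i\in E}|v_i|<\infty$, define two paths. On $J_i$ with $i\in E$, let $x_E$ be zero and let $y_E$ be an optimal excursion. On the other intervals let both be optimal loops. Both paths are good by Lemma 4.2.

By (4.6), for every $h$ the set $E$ can be taken infinite. Then $\limsup|x_E-y_E|\ge|z|/2>\delta$. Together with Lemma 4.3 this proves Assertion 1.

For $\mu$-almost every $h$, choose infinitely many stages which satisfy (4.7) and along which $\sum\epsilon_j^{1/2}<\infty$. Let $E$ consist of $n_j$ indices as in (4.7) from each chosen stage. Since $2L\eta_jn_j\le L\epsilon_j^{1/2}$, we have $\sum_{i\in E}|v_i|<\infty$.

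Optimal excursions have uniformly bounded cost and reach $|x|\ge|z|/2$. By Proposition 2.1(c), each of them spends at least a fixed time $c_1>0$ in $\{|x|>\delta\}$. Along the chosen stages,

$$D_\delta(T_{k_j},x_E,y_E)/\sqrt{T_{k_j}}\ge c_1n_j/\sqrt{L(N_j+1)}\to\infty .$$

This proves Assertion 2. ∎

*Proof of Theorem 1.1.* Let $\phi(T)/\sqrt T\to\infty$. Good functions are bounded and have bounded excess, so Theorem 1.2 shows that $\mathcal F_\phi$ is prevalent.

Otherwise there are $T_k\to\infty$ with $\phi(T_k)=O(\sqrt{T_k})$. For any probe $\mu$, Theorem 1.3 gives $f\in\mathfrak M$ with $f+h\notin\mathcal F_\phi$ for $\mu$-almost every $h$. So $\mathcal F_\phi$ is not prevalent. ∎

*Proof of Corollary 1.1.* Decreasing $\phi$ if necessary, assume that $\phi(T)=o(T)$. Let $g$ have the property in Theorem 1.2. Assertion 1 follows from (1.1) and Proposition 2.1(a), (b).

Let $K=R^n$, let $Z$ be the good function of Proposition 2.1(a) with a given initial point, and let $y(0)=Z(0)$. If $y$ is not good, then $I^g([0,T],Z)-I^g([0,T],y)\to-\infty$.

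If $y$ is good, then $D_\delta(T,y,Z)=o(T)$ for every $\delta>0$. So there are $s_k\to\infty$ with $|y(s_k)-Z(s_k)|\to0$. Since $Z$ is a minimizer on $[0,s_k]$, Proposition 2.1(d) gives

$$I^g([0,s_k],Z)\le I^g([0,s_k-1],y)+U^g([s_k-1,s_k],y(s_k-1),Z(s_k))\le I^g([0,s_k],y)+o(1).$$

Thus $Z$ is weakly optimal. ∎
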